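# An Exact Conversion Theorem for Group CNNs, with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conversion theorem of Kumagai and Sannai turns a fully-connected network into a group convolutional network of the same depth, up to an arbitrarily small error. We show that it is false as printed, even for finite groups, and give a short proof of a corrected statement. Our conversion is exact, so the proof needs no mollifier, no error propagation, no Lipschitz activation and no compact set of inputs. It covers every compact stabilizer, and every case in which the original construction is well defined. It also yields universal approximation of continuous equivariant maps for non-compact groups.

## 1 Introduction

Fully-connected neural networks (FNNs) approximate continuous maps under very mild assumptions. When data carry a group symmetry, one prefers group convolutional neural networks (CNNs), which respect the symmetry by design. It is natural to ask whether approximation results pass from the first class to the second.

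Kumagai and Sannai (2020), cited below as [KS], proposed a general answer. Their conversion theorem starts from an FNN that approximates an equivariant map at one point of each orbit, and produces a CNN that approximates it everywhere. The proof writes the later layers with Dirac kernels, mollifies each kernel, and follows the errors through an approximately commutative diagram.

This paper replaces that argument with an identity. We evaluate the FNN on every translate of the input and average over the stabilizer. The resulting map is already a CNN.

The printed theorem cannot be proved, because its two inequalities and its claim that outputs vanish at infinity each have an elementary counterexample. We correct these three points. We also add one condition on the stabilizer, which holds in all the applicable cases listed in [KS].

### 1.1 Related Works

**Conversion between FNNs and CNNs.** For a finite group acting on itself, Petersen and Voigtlaender (2020, Theorem 4.1) convert an FNN exactly, using one convolution followed by pointwise layers. [KS] use the same design for locally compact groups, and we keep their first-layer kernel. Sonoda et al. (2022) treat two-layer networks by ridgelet analysis and obtain approximation on compact subsets of the group.

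**Symmetrization.** Lifting signals to the group and pooling over a subgroup go back to Cohen and Welling (2016). Yarotsky (2018) proves universality by averaging an FNN over a group. For finite groups, Ravanbakhsh (2020) recognizes such an average as a network whose hidden layer is indexed by the group. Our architecture combines this idea with that of Petersen and Voigtlaender. What we add is a choice of invariant measures that makes it an exact CNN for locally compact groups.

**Generators and stabilizers.** Sannai et al. (2024, Theorem 1) show that equivariant maps correspond to families of stabilizer-invariant maps, and they approximate on invariant input sets. Our first two counterexamples show that neither invariance can be omitted from the conversion theorem. We are not aware of an earlier correction of that theorem.

### 1.2 Paper Organization and Our Contributions

Section 2 fixes notation. Section 3 gives the counterexamples and the exact conversion theorem (Theorem 5). It also gives a version with locally finite measures, and shows that for compact stabilizers and stabilizer-invariant input sets we recover every true instance of the printed theorem. Section 4 derives universal approximation, and Section 5 concludes. The whole proof of Theorem 5 is in Appendix A, which does not use the other appendices.

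## 2 Group Equivariance

### 2.1 Preliminaries

**Function spaces.** The group $G$ and all index sets are locally compact, $\sigma$-compact and Hausdorff. We write $\mathcal C_b$, $\mathcal C_0$ and $\mathcal C_c$ for the continuous functions that are bounded, vanish at infinity, and have compact support, respectively. They carry the supremum norm. For a map $\Psi$ between such spaces, put $\|\Psi\|_E:=\sup_{x\in E}\|\Psi[x]\|$.

For $V=\mathcal C_0(\mathcal B)$ or $\mathcal C_b(\mathcal B)$, we regard $y\in\mathcal C_b(X;V)$ as the continuous function $y(p,\tau)=y(p)(\tau)$ on $X\times\mathcal B$. Then $\mathcal C_0(X;\mathcal C_0(\mathcal B))=\mathcal C_0(X\times\mathcal B)$. If $\mathcal B$ is compact, $\mathcal C_b(X;V)=\mathcal C_b(X\times\mathcal B)$.

**Group action.** Let $G$ act continuously on $\mathcal S$, and on functions by $(gx)(s):=x(g^{-1}s)$. The map $g\mapsto gx$ is norm continuous for $x\in\mathcal C_0(\mathcal S)$, and for $x\in L^1(\nu)$ when $\nu$ is an invariant Radon measure. Both facts follow from the density of $\mathcal C_c(\mathcal S)$.

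The action is *proper* if $\{g: gQ\cap Q'\neq\emptyset\}$ is compact for all compact $Q,Q'\subset\mathcal S$. An example is $\mathcal S=G/K\times\mathcal B'$ with $K$ compact. On such products, $G$ acts on the first factor. Integrals over compact groups use the Haar probability measure.

### 2.2 Group Equivariant Maps

Throughout, $\mathcal T=G/H\times\mathcal B$ for a closed subgroup $H$.

**Definition 1 (Equivariance and Generator).** A map $F:\mathcal C_0(\mathcal S)\to\mathcal C_b(\mathcal T)$ is *equivariant* if $F[gx]=gF[x]$ for all $g$ and $x$. Its *generator* is $F_{\mathcal B}[x]:=F[x](H,\cdot)$.

Evaluating $F[g^{-1}x]=g^{-1}F[x]$ at the coset $H$ gives
$$F[x](gH,\cdot)=F_{\mathcal B}[g^{-1}x].\tag{1}$$
Taking $g\in H$ shows that every generator is $H$-invariant.

## 3 Fully-connected and Group Convolutional Neural Networks

### 3.1 Fully-connected Neural Networks

Let $\rho:\mathbb R\to\mathbb R$ be continuous. It acts on functions pointwise.

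**Definition 2 (FNN).** An FNN with $L$ layers is a composition $\phi=A_L\circ\rho\circ\cdots\circ\rho\circ A_1$ of bounded affine maps $A_\ell=W_\ell+b_\ell:V_{\ell-1}\to V_\ell$ of the form
$$A_\ell[z](\tau)=\int_{\mathcal B_{\ell-1}}w_\ell(\tau,s)z(s)\,d\mu_\ell(s)+b_\ell(\tau),\qquad\tau\in\mathcal B_\ell.\tag{2}$$
Here $\mu_\ell$ is a Radon measure, and $w_\ell(\tau,\cdot)$ is Borel and integrable. We take $\mathcal B_0=\mathcal S$, $\mathcal B_L=\mathcal B$, $V_0=\mathcal C_0(\mathcal S)$ and $V_L=\mathcal C_0(\mathcal B)$. Each hidden space $V_\ell$ is $\mathcal C_0(\mathcal B_\ell)$ or $\mathcal C_b(\mathcal B_\ell)$ and is preserved by $\rho$.

### 3.2 Group Convolutional Neural Networks

**Definition 3 (CNN).** Let $G$ act on $X$ and $Y$. A *biased convolution* is a bounded affine map
$$C[y](t)=\int_X v(t,s)y(s)\,dm(s)+b(t),\qquad t\in Y,\tag{3}$$
where the measure $m$, the kernel $v$ and the continuous bias $b$ are $G$-invariant, and each $v(t,\cdot)$ is integrable. A CNN with $L$ layers is a composition $C_L\circ\rho\circ\cdots\circ\rho\circ C_1$ of biased convolutions.

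These are Definitions 6 and 7 of [KS], with boundedness and integrability made explicit. A change of variables in (3) shows that CNNs are equivariant. Since an invariant bias need not vanish at infinity, our hidden layers act on the spaces $\mathcal C_b(G;V_\ell)$ or $\mathcal C_b(G/H;V_\ell)$.

### 3.3 Conversion Theorem

We first recall the printed claim.

**Statement 4 ([KS], Theorem 9).** *Assume:*

- *(C1) $\mathcal S=G/H_{\mathcal S}\times\mathcal B_{\mathcal S}$ with $H\leqslant H_{\mathcal S}$.*
- *(C2) $\mu_1\ll\nu$ for an invariant locally finite measure $\nu$ on $\mathcal S$.*

*Let $\rho$ be Lipschitz and let $E\subset\mathcal C_0(\mathcal S)$ be compact. For each $\epsilon>0$, some CNN $\Psi:E\to\mathcal C_0(\mathcal T)$ with $L$ layers and activation $\rho$ satisfies*
$$\|\Psi_{\mathcal B}-\phi\|_E\le\epsilon\tag{4}$$
*and, for all equivariant $F:\mathcal C_0(\mathcal S)\to\mathcal C_0(\mathcal T)$,*
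$$\|F-\Psi\|_E\le\|F_{\mathcal B}-\phi\|_E+\epsilon.\tag{5}$$

We take $\nu$ to be Radon, which is automatic on second countable spaces.

**Counterexamples.** In each example $\mathcal B$ is a point, $\nu$ is counting measure, and $e_i$ is the indicator of $i$.

1. *Inequality (4) needs $H$-invariance of $\phi$.* Let $S_3$ act on $\mathcal S=\mathcal T=\{1,2,3\}$ with base point $1$. Take $E=\{e_1,e_2,e_3\}$ and $\phi[x]=x(2)$. Every CNN has $\Psi_{\mathcal B}[e_2]=\Psi_{\mathcal B}[e_3]$, so the error in (4) is at least $1/2$.

2. *The right side of (5) must involve the translates of $E$.* Let $G=\mathcal S=\mathcal T=\mathbb Z/2$ with base point $0$. Take $E=\{0,\pm e_1\}$ and $\phi=0$. The generator of $F[x]=c|x|$ vanishes on $E$, so (5) requires $\|ce_1-\Psi[e_1]\|\le\epsilon$ for all $c$. Letting $\Psi$ depend on $F$ does not repair this: for $L=1$ and $c=1$, the map $\Psi$ is affine and its error is at least $1/2$.

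3. *Values in $\mathcal C_0(\mathcal T)$ need decay.* Let $G=\mathcal S=\mathcal T=\mathbb Z$, $E=\{0\}$ and $\phi=1$. The function $\Psi[0]$ is constant and vanishes at infinity, so the error in (4) is $1$.

**The corrected statement.** Under (C2), put $w:=w_1\,d\mu_1/d\nu$, so that $W_1[x](\tau)=\int w(\tau,s)x(s)\,d\nu(s)$. We replace (C1) with the following condition.

- (C3) $H$ is compact, or $w(\tau,hs)=w(\tau,s)$ for all $h\in H$ and all $\tau,s$.

In the first case define $\bar\phi[x]:=\int_H\phi[h^{-1}x]\,dh$. In the second case $\phi$ is already $H$-invariant, and we set $\bar\phi:=\phi$.

**Theorem 5 (Exact Conversion Theorem).** *Let $\phi$ be an FNN with a continuous activation, satisfying (C2) and (C3). Then*
$$\Phi[x](gH,\cdot):=\bar\phi[g^{-1}x]\tag{6}$$
*defines a CNN on $\mathcal C_0(\mathcal S)$ with the same activation and number of layers as $\phi$. For every subset $E\subset\mathcal C_0(\mathcal S)$, the following hold.*

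*(a) $\Phi_{\mathcal B}=\bar\phi$. In particular, $\Phi_{\mathcal B}=\phi$ on $E$ if $\phi[hx]=\phi[x]$ for all $h\in H$ and $x\in E$.*

*(b) $\|F-\Phi\|_E\le\|F_{\mathcal B}-\phi\|_{GE}$ for every equivariant $F$.*

*(c) $\Phi[x]\in\mathcal C_0(\mathcal T)$ if $\phi[g^{-1}x]\to0$ as $gH\to\infty$. This condition is vacuous when $G/H$ is compact.*

The proof is in Appendix A. Parts (a), (b) and (c) are the three conclusions of Statement 4 with $\epsilon=0$, each amended in response to the corresponding counterexample. Part (b) does not require $\phi$ to be invariant.

**Remarks on the Measures.** The definition of convolution in [KS] asks only that the measure be invariant, and Theorem 5 uses this freedom. Its kernels are ordinary functions, but its hidden measures need not be locally finite unless $G$ is discrete. If local finiteness is required, one additional estimate gives the approximate form.

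**Proposition 6 (Conversion with Haar Measure).** *In Theorem 5, let $H$ be compact and $\rho$ Lipschitz. Suppose that $E$ is compact, or that $E$ is bounded and $\mathcal B_1$ is finite. For each $\epsilon>0$ there is a CNN*
$$\Phi^\epsilon:\mathcal C_0(\mathcal S)\to\mathcal C_b(G/H;\mathcal C_0(\mathcal B))$$
*with $L$ layers, activation $\rho$ and Radon measures in all layers, such that $\|\Phi^\epsilon_{\mathcal B}-\bar\phi\|_E\le\epsilon$. If $GE=E$, then also $\|\Phi^\epsilon-\Phi\|_E\le\epsilon$, and (5) holds.*

The proof is in Appendix B.

**Remarks on the Corrections.** The next proposition, proved in Appendix C, shows that the amendments discard no true instance in its setting. Its hypothesis $HE=E$ is automatic when $H$ is trivial.

**Proposition 7 (Sharpness).** *Under the hypotheses of Statement 4, let $H_{\mathcal S}$ be compact and $HE=E$. If the conclusion of Statement 4 holds for every $\epsilon>0$, then $GE=E$, and the network (6) satisfies that entire conclusion with $\epsilon=0$.*

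**Applicable Cases.** The symmetric, rotation, translation, Euclidean, scaling and Lorentz examples of [KS] all have compact stabilizers. The second alternative in (C3) says precisely that their first-layer kernel $w(\tau,g^{-1}s)$ is well defined on $G/H$. Hence Theorem 5 applies whenever their construction is defined. Since (C1) is not used, it also applies to invariant maps for compact groups, where $H=G$.

**Inapplicable Cases.** We do not treat a non-compact $H$ with non-invariant $w$, and we do not claim that (C3) is the weakest possible condition. Section 4 exhibits a further failure of the printed results for non-compact $H$.

For compact $H$, our hidden layers are in general indexed by $G$ rather than $G/H$. Statement 4 permits this, but it means that Theorem 5 does not imply the universality of DeepSets. For that result see Segol and Lipman (2020).

## 4 Universal Approximation Theorem for Equivariant Maps

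For non-compact $G$, the set $GE$ in (b) is usually not norm compact. The corrected theorem nevertheless gives the intended application.

**Theorem 8 (Universal Approximation by CNNs).** *Let $\rho$ be Lipschitz and non-polynomial, and let $H$ be compact. Suppose that $G$ acts properly on $\mathcal S$ and preserves a Radon measure $\nu$ of full support. Let $F:\mathcal C_0(\mathcal S)\to\mathcal C_0(\mathcal T)$ be continuous and equivariant. For every compact $E\subset\mathcal C_0(\mathcal S)$ and $\epsilon>0$, there is a two-layer CNN $\Psi:\mathcal C_0(\mathcal S)\to\mathcal C_0(\mathcal T)$ with Radon measures such that $\|F-\Psi\|_E\le\epsilon$.*

The proof is in Appendix D. The set $E$ need not be invariant. Theorem 8 contains the finite-dimensional Theorem 11 of [KS]. For compact stabilizers it also gives their infinite-dimensional Theorem 14 on Euclidean domains, without assuming that $F$ is Lipschitz.

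**Non-compact stabilizers.** Without a condition on stabilizers, Theorem 14 of [KS] is false. Let $G=\mathbb R^2\rtimes\mathrm{SL}_2(\mathbb R)$ act on $\mathcal S=\mathcal T=\mathbb R^2$. This action preserves Lebesgue measure. Choose $x,x'\in\mathcal C_0(\mathbb R^2)$ with $x(0)=x'(0)=\|x\|=1/2$ and $\|x'\|=1$, and put $h_n=\mathrm{diag}(n,1/n)$.

The sequences $h_nx$ and $h_nx'$ are bounded, and their difference tends to zero pointwise. Each layer (3) preserves this property by dominated convergence, and so does $\rho$ by uniform continuity on bounded sets. Since $h_n$ fixes $0$, every CNN satisfies
$$\Psi[x](0)-\Psi[x'](0)=\lim_n\big(\Psi[h_nx](0)-\Psi[h_nx'](0)\big)=0.$$
The equivariant Lipschitz map $F[z]=\min(1,\|z\|)\,z$ has $F[x](0)=1/4$ and $F[x'](0)=1/2$. Thus every CNN has error at least $1/8$ on $\{x,x'\}$.

## 5 Conclusion

Once the stabilizer and the translates of the inputs are taken into account, the conversion of an FNN into a CNN is the identity (6). An error term arises only when locally finite hidden measures are required. The corrected theorem still gives universal approximation for proper actions of non-compact groups. It remains to describe which maps CNNs can approximate when the stabilizer is not compact.

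## Appendix A. Proof of the Exact Conversion Theorem

**Construction.** First let $H$ be compact and $L\ge2$. For $x\in\mathcal C_0(\mathcal S)$ and $y\in\mathcal C_b(G;V_{\ell-1})$, define
$$
\begin{aligned}
C_1[x](g)&:=A_1[g^{-1}x],\\
C_\ell[y](g)&:=A_\ell[y(g)]\qquad(1<\ell<L),\\
C_L[y](gH)&:=\int_H A_L[y(gh)]\,dh.
\end{aligned}\tag{7}
$$
The right sides are bounded and continuous in $g$. Composing these maps, with $\rho$ in between, gives $\int_H\phi[(gh)^{-1}x]\,dh$, which is (6). It remains to write each map in the form (3), with bias $b_\ell(\tau)$.

For $C_1$, the invariance of $\nu$ gives
$$W_1[g^{-1}x](\tau)=\int_{\mathcal S}w(\tau,g^{-1}s)\,x(s)\,d\nu(s),$$
and this kernel is unchanged when $g$ and $s$ are translated together.

For the other layers, take $K=\{1\}$ if $\ell<L$ and $K=H$ if $\ell=L$. Let $\lambda_{gK}$ be the Haar probability measure of $K$ translated to the coset $gK$. Put
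$$m_\ell:=\sum_{p\in G/K}\lambda_p\otimes\mu_\ell,\qquad
v_\ell\big((gK,\tau),(g',s)\big):=\mathbf 1_{gK}(g')\,w_\ell(\tau,s).$$
The kernel is invariant, and so is the measure, because $G$ permutes its summands. Only the summand $p=gK$ meets the kernel. Hence
$$\int v_\ell\big((gK,\tau),\cdot\big)\,y\,dm_\ell=\int_K W_\ell[y(gk)](\tau)\,dk,$$
which is the linear part of (7).

**The remaining cases.** If $w$ is $H$-invariant, then $C_1$ and its kernel depend only on $gH$. Index the hidden layers by $G/H\times\mathcal B_\ell$ and set $C_\ell[y](p):=A_\ell[y(p)]$ for $2\le\ell\le L$. This has the form (3) with measure $\sum_{p\in G/H}\delta_p\otimes\mu_\ell$ and kernel $\mathbf 1_{\{p=p'\}}w_\ell(\tau,s)$. The composition is again (6).

If $H$ is compact and $L=1$, replace $w(\tau,s)$ by $\int_H w(\tau,h^{-1}s)\,dh$, taken to be zero where the integral does not converge absolutely. The new kernel is $H$-invariant and represents $\bar\phi$ by Fubini's theorem, so the preceding case applies.

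**The three properties.** Part (a) is (6) at $g=1$. For (b), equation (1) gives $F[x](gH,\cdot)=F_{\mathcal B}[(gh)^{-1}x]$ for every $h\in H$. Thus $(F-\Phi)[x](gH,\cdot)$ is an average of values of $F_{\mathcal B}-\phi$ on $Gx$, or a single such value when $w$ is invariant. For (c), the map $gH\mapsto\bar\phi[g^{-1}x]\in\mathcal C_0(\mathcal B)$ is continuous and vanishes at infinity. ∎

## Appendix B. Proof of Proposition 6

If $L=1$, take $\Phi^\epsilon=\Phi$. Otherwise, let $U$ be a compact neighborhood of $1$, and let $k\in\mathcal C_c(G)$ be a probability density for left Haar measure, supported in $U$. Put
$$M[y](g):=\int_G k(u)\,y(gu)\,du.$$
Define $\Phi^\epsilon$ by replacing $C_\ell$ with $C_\ell\circ M$ in (7) for all $\ell\ge2$. The new layers have the form (3) with the Radon measures $dg'\otimes\mu_\ell$. Their kernels are
$$k(g^{-1}g')\,w_\ell(\tau,s)\quad(\ell<L),\qquad
\Big(\int_H k(h^{-1}g^{-1}g')\,dh\Big)\,w_L(\tau,s).$$

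Write $\phi=\psi\circ A_1$. Let $N:=(A_LM\rho)\circ\cdots\circ(A_2M\rho)$, where each $A_\ell$ acts separately at each $g$. Then $\Phi^\epsilon[x](gH)=\int_H N[C_1x](gh)\,dh$. Since $M$ is an average,
$$\|(A_\ell M\rho\,y)(g)-A_\ell\rho z\|\le\|W_\ell\|\,\mathrm{Lip}(\rho)\sup_{u\in U}\|y(gu)-z\|$$
for every $z\in V_{\ell-1}$. Iterating gives, for $z\in V_1$,
$$\|N[y](g)-\psi[z]\|\le\Lambda\sup_{u\in U^{L-1}}\|y(gu)-z\|,\qquad
\Lambda:=\prod_{\ell=2}^L\big(\|W_\ell\|\,\mathrm{Lip}(\rho)\big).\tag{8}$$
Take $y=C_1[x]$, $g=h$ and $z=y(h)$, and average over $h\in H$. This yields
$$\|\Phi^\epsilon_{\mathcal B}-\bar\phi\|_E\le\Lambda\sup_{x\in HE,\ u\in U^{L-1}}\|W_1[u^{-1}x-x]\|.$$

The right side tends to zero as $U$ shrinks. If $E$ is compact, this holds because $u^{-1}x\to x$ uniformly on the compact set $HE$. If $E$ is bounded and $\mathcal B_1$ is finite, it follows from
$$|W_1[u^{-1}x-x](\tau)|\le\|u\,w(\tau,\cdot)-w(\tau,\cdot)\|_{L^1(\nu)}\,\|x\|.$$
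Finally, if $GE=E$, then (1) gives $\|\Phi^\epsilon-\Phi\|_E=\|\Phi^\epsilon_{\mathcal B}-\bar\phi\|_E$. Now (5) follows from Theorem 5(b). ∎

## Appendix C. Proof of Proposition 7

Let $\Psi^\epsilon$ be networks as in Statement 4. Suppose that $x\in E$ and $Gx\not\subset E$. Then $x\ne0$. Its stabilizer $G_x$ is closed and preserves the non-empty compact set $\{|x|\ge\|x\|/2\}$, so it is compact by properness.

Since $HE=E$, the set $Z:=\{(gH,\tau):g^{-1}x\in E\}$ is well defined. It is closed, $G_x$-invariant and different from $\mathcal T$. Average over $G_x$ a non-zero, non-negative function in $\mathcal C_c(\mathcal T\setminus Z)$. This gives a non-zero $G_x$-invariant $f\in\mathcal C_0(\mathcal T)$ that vanishes on $Z$.

For $c\in\mathbb R$, put $F[gx]:=c\,gf$, and put $F:=0$ off the orbit $Gx$. This map is well defined and equivariant, and its generator vanishes on $E$. By (5), $\|cf-\Psi^\epsilon[x]\|\le\|\phi\|_E+\epsilon$ for all $c$, which is impossible. Hence $GE=E$.

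By (4), $\phi$ is a uniform limit of generators on $E$, so it is $H$-invariant there. Theorem 5(a) and (b) now give (4) and (5) for $\Phi$ with $\epsilon=0$. By (1), $\|\Phi-\Psi^\epsilon\|_E=\|\phi-\Psi^\epsilon_{\mathcal B}\|_E\le\epsilon$. Since $\mathcal C_0(\mathcal T)$ is closed, $\Phi$ maps $E$ into it. ∎

## Appendix D. Proof of Theorem 8

We use the following theorem of Leshno et al. (1993): if $\rho$ is continuous and non-polynomial, the functions $t\mapsto\rho(\alpha t+\beta)$, with $\alpha,\beta\in\mathbb R$, span a dense subspace of $\mathcal C(I)$ for every compact interval $I$. Write $\langle w,x\rangle:=\int wx\,d\nu$.

**A compact set containing $GE$.** If $G$ is compact, put $G^+:=G$. Otherwise let $G^+:=G\cup\{\infty\}$ be the one-point compactification, and put $\infty^{-1}x:=0$. In the latter case $F[0]=0$, because $F[0]$ is invariant and vanishes at infinity.

Let $D$ be the image of $G^+\times E$ under $a(g,x):=g^{-1}x$. Give $D$ the topology generated by the functionals $\langle w,\cdot\rangle$ with $w\in\mathcal C_c(\mathcal S)$. It is Hausdorff because $\nu$ has full support. The map $a$ is continuous: translations are isometries, and by properness $g^{-1}x\to0$ uniformly on compact subsets of $\mathcal S$ as $g\to\infty$. Therefore $D$ is compact and $a$ is a quotient map.

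By (1), $F_{\mathcal B}\circ a$ equals $F[x](gH,\cdot)$ for $g\in G$, and it equals $0$ at $g=\infty$. It is norm continuous because $F$ is continuous into $\mathcal C_0(\mathcal T)$ and $H$ is compact. Hence $F_{\mathcal B}:D\to\mathcal C_0(\mathcal B)$ is continuous.

**An FNN on $D$.** We use the standard reduction to one variable (see Pinkus, 1999). By a partition of unity, $F_{\mathcal B}$ is a uniform limit of finite sums $\sum_jp_j(x)c_j$ with $p_j\in\mathcal C(D)$ and $c_j\in\mathcal C_0(\mathcal B)$. The functions $e^{\langle w,\cdot\rangle}$ span a unital algebra that separates points, so their span is dense in $\mathcal C(D)$ by the Stone–Weierstrass theorem. Applying the theorem of Leshno et al. to the exponential function, we obtain
$$\phi[x]=\sum_{i=1}^nc_i\,\rho(\langle w_i,x\rangle+\beta_i),\qquad\|F_{\mathcal B}-\phi\|_D\le\epsilon/4.$$
If $G$ is not compact, subtract $\phi[0]$ through the output bias. Then $\phi[0]=0$, and the error is at most $\epsilon/2$.

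**Conversion.** Apply Proposition 6 to $\phi$ and the bounded invariant set $GE\subset D$, with tolerance $\epsilon/2$. The resulting two-layer CNN $\Psi$ satisfies $\|F-\Psi\|_E\le\epsilon$.

If $G$ is compact, $\Psi$ takes values in $\mathcal C_0(\mathcal T)$. Otherwise, for every $x\in\mathcal C_0(\mathcal S)$, properness gives $C_1[x](g)\to A_1[0]$ as $g\to\infty$. Then (8) with $z=A_1[0]$ shows that $\Psi[x](gH,\cdot)\to\phi[0]=0$, so again $\Psi[x]\in\mathcal C_0(\mathcal T)$. ∎
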